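# The Worst-Case Cost of the Lanczos Process in Sub-sampled Cubic Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cubic regularization finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-3/2})$ iterations. Kohler and Lucchi showed that sub-sampling preserves this bound. Their method minimizes each model by the Lanczos process, which is stopped once the model gradient is small. We determine the total number of Hessian-vector products that this takes in the worst case. It is $\Theta(\epsilon^{-7/2})$ for the sub-sampled method, and $\Theta(\epsilon^{-3})$ for the deterministic method that keeps its Krylov space after a rejected step. The other common stopping test gives $\Theta(\epsilon^{-5/2})$. All three exceed the $O(\epsilon^{-2})$ cost of gradient descent, and we also obtain their sharp dependence on the dimension. Changing the solver does not close the gap: every deterministic Hessian-free solver that meets the original conditions needs $\Omega(\epsilon^{-9/4})$ products.

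## 1 Introduction

We study the cost of finding an approximate critical point of a smooth, possibly non-convex finite sum

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d. \tag{1}$$

Cubic regularization (Nesterov & Polyak, 2006) and its adaptive version ARC (Cartis et al., 2011a;b) reach $\|\nabla f\|\le\epsilon$ in $O(\epsilon^{-3/2})$ iterations. Gradient descent needs $O(\epsilon^{-2})$. However, each ARC iteration minimizes a cubic model. On large problems this is done by the Lanczos process, at one Hessian-vector product per step.

Kohler & Lucchi (2017) identify these products as the dominant cost. Their method, Sub-sampled Cubic Regularization (SCR), makes each product cheaper by using a sample of the data. It relies on a termination test to stop the Lanczos process before the Krylov space fills $\mathbb R^d$. They give no bound on when the test is met, and one of their runs builds a Krylov space of dimension 7800 in a single iteration.

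This paper asks how much of the $\epsilon^{-3/2}$ guarantee survives when Lanczos steps are counted. Our contributions are as follows.

- We give matching upper and lower bounds on the total number of Lanczos steps. Under the SCR test, Lanczos can run to full dimension in each of $\Omega(\epsilon^{-3/2})$ accepted iterations, for any $d$ up to order $\epsilon^{-3/2}$.
- We show that sampling can itself cause the cost. On one finite sum, exact Hessians give two Lanczos steps per iteration. Sampled Hessians give $\Omega(\min\{d,\epsilon^{-2}\})$ on average, whatever the sample size.
- We show that no deterministic Hessian-free subproblem solver can meet the conditions of SCR at the cost of gradient descent.

The table summarizes the results. TC is the test used by SCR and TQ is a common alternative; both are defined in Section 3.3.

| Solver and test | Total products in dimension $d$ | Worst case over $d$ |
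|---|---|---|
| Lanczos, TC, new sample in every iteration (SCR) | $\Theta(\epsilon^{-3/2}\min\{d,\epsilon^{-2}\})$ | $\Theta(\epsilon^{-7/2})$ |
| Lanczos, TC, Krylov space kept after a rejection (ARC) | $\Theta(\epsilon^{-3/2}\min\{d,\epsilon^{-3/2}\})$ | $\Theta(\epsilon^{-3})$ |
| Lanczos, TQ | $\Theta(\epsilon^{-3/2}\min\{d,\epsilon^{-1}\})$ | $\Theta(\epsilon^{-5/2})$ |
| Any deterministic solver, TC | | $\Omega(\epsilon^{-9/4})$ |
| Lanczos with fixed dimension (known exponent) | | $O(\epsilon^{-7/4})$ |

## 2 Related work

**Cubic regularization and sampling.** The test TC is due to Cartis et al. (2011a;b), and TQ to Birgin et al. (2017). Their complexity bounds count outer iterations, as do those of Kohler & Lucchi (2017) and Xu et al. (2020) for sampled models. Tripuraneni et al. (2018) count products as well, but use gradient descent on the subproblem.

**Krylov methods for the subproblem.** The Lanczos approach goes back to Gould et al. (1999). The closest work to ours is that of Carmon & Duchi (2018; 2020). They prove sharp bounds on the *model value* of the Lanczos iterates and derive a cubic method that uses $O(\epsilon^{-7/4}\log(d/\epsilon))$ products. To do so they replace the conditions of Cartis et al. by different ones, noting that it was left open how to meet the original conditions with a scalable solver. Theorem 12 shows that no deterministic solver can meet them at that cost.

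Gould & Simoncini (2020) bound the *model gradient* in terms of the condition number of the shifted Hessian. Curtis & Wang (2022) build on this to count products in a trust region method with tests of both types. Dimou & O'Neill (2026) count Lanczos steps under an assumption that excludes the hard case. The smoothness of $f$ does not control such spectral quantities, and our bounds do not involve them.

Other Hessian-free methods attain $\tilde O(\epsilon^{-7/4})$ (Agarwal et al., 2017; Curtis et al., 2021). This exponent is optimal for first-order methods (Zhang et al., 2026).

**Worst-case constructions.** Our examples use several known ideas. Scott (1979) showed how to delay the convergence of Lanczos for eigenvalue problems, and Kuczyński (1986) compared its residuals with the best attainable ones. Lemma 7 is a Turán-type identity for Jacobi matrices in the manner of Dombrowski & Fricke (1975). Building an objective by interpolation along prescribed iterates follows Cartis et al. (2010). The rotation argument in Theorem 12 is that of Nemirovski & Yudin (1983).

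## 3 Formulation

### 3.1 Objective function

At the iterate $x_k$, let $g_k$ and $B_k$ be the averages of $\nabla f_i(x_k)$ and $\nabla^2f_i(x_k)$ over two samples of indices. The model is

$$m_k(s)=f(x_k)+g_k^\top s+\tfrac12s^\top B_ks+\tfrac{\sigma_k}3\|s\|^3. \tag{2}$$

When discussing a single model we drop the index $k$. We write $G=\|g\|$ and $D(s)=m(0)-m(s)$.

### 3.2 Algorithm

Fix $\gamma>1$, $0<\eta_1<\eta_2<1$ and $\sigma_0\ge\gamma\sigma_{\inf}>0$.

> **Algorithm 1 (SCR; Kohler & Lucchi, 2017).** Start at $x_0=0$. For $k=0,1,\dots$:
>
> 1. Sample $g_k$ and $B_k$.
> 2. Compute a step $s_k$ as in Section 3.3, and let $D_k=m_k(0)-m_k(s_k)$.
> 3. Set $\rho_k=(f(x_k)-f(x_k+s_k))/D_k$.
> 4. If $\rho_k\ge\eta_1$, accept: $x_{k+1}=x_k+s_k$. Otherwise reject: $x_{k+1}=x_k$.
> 5. Set
> $$\sigma_{k+1}=\begin{cases}\max\{\min\{\sigma_k,\|g_k\|\},\sigma_{\inf}\}&\rho_k>\eta_2,\\ \sigma_k&\eta_1\le\rho_k\le\eta_2,\\ \gamma\sigma_k&\rho_k<\eta_1.\end{cases}$$

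We also consider the *retaining variant*. After a rejection it keeps $g_k$, $B_k$ and the Lanczos basis, and resumes at the current Krylov dimension. This is the natural implementation when derivatives are exact.

### 3.3 Approximate model minimization

Let $\mathcal K_j=\operatorname{span}\{g,Bg,\dots,B^{j-1}g\}$, and let $T_j$ be the compression of $B$ to $\mathcal K_j$. The $j$-th Lanczos iterate $y_j$ minimizes $m$ over $\mathcal K_j$. By Theorem 3.1 of Cartis et al. (2011a), it is characterized by

$$(T_j+\lambda_jI)y_j=-g,\qquad \lambda_j=\sigma\|y_j\|,\qquad T_j+\lambda_jI\succeq0, \tag{3}$$

and it is unique if the last matrix is definite. That is always so here, because $g$ is orthogonal to no eigenvector of $T_j$.

The residual $r_j=\nabla m(y_j)=g+(B+\lambda_jI)y_j$ lies in $\mathcal K_{j+1}$ and is orthogonal to $\mathcal K_j$. Computing $y_j$ and $r_j$ takes $j$ products with $B$. We work in exact arithmetic.

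The step is the first $y_j$ that passes the chosen test:

$$\|\nabla m(s)\|\le\kappa_\theta\min\{1,\|s\|\}\,\|g\|,\qquad \kappa_\theta\in(0,1), \tag{TC}$$

$$\|\nabla m(s)\|\le\theta\|s\|^2,\qquad\theta>0. \tag{TQ}$$

SCR uses TC. It also requires

$$g^\top s+s^\top Bs+\sigma\|s\|^3=0,\qquad s^\top Bs+\sigma\|s\|^3\ge0, \tag{4}$$

which every $y_j$ satisfies by (3). Conditions (4) give $g^\top s\le0$ and

$$D(s)=-\tfrac12g^\top s+\tfrac\sigma6\|s\|^3\ge\tfrac\sigma6\|s\|^3. \tag{5}$$

They also give $\sigma\|s\|^2\le G+\|B\|\|s\|$. Combining this with (3), for any $\Lambda\ge\|B\|+\sqrt{\sigma G}$ we have

$$\lambda_j\le\Lambda,\qquad \|y_j\|\ge G/(2\Lambda). \tag{6}$$

## 4 Theoretical analysis

We first bound the number of Lanczos steps from above. We then construct a subproblem on which the process stalls and embed it in an objective. Finally we turn to other solvers. All proofs are in the Appendix.

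### 4.1 Assumptions

We use the assumptions under which Kohler and Lucchi prove their iteration bound.

**Assumption 1 (Continuity).** Each $f_i$, its gradient and its Hessian are Lipschitz with constants $\kappa_f$, $\kappa_g$ and $\kappa_H$. Moreover, $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Agreement).** There are $M,C>0$ such that, in every iteration,
$$\|g_k-\nabla f(x_k)\|\le M\|s_k\|^2,\qquad\|(B_k-\nabla^2f(x_k))s_k\|\le C\|s_k\|^2.$$

Let $k_\epsilon$ be the first $k$ with $\min\{\|\nabla f(x_k)\|,\|g_k\|\}\le\epsilon$. We include $\|g_k\|$ because TC becomes arbitrarily strict as $g_k\to0$. In all our examples the two gradients coincide. The quantity of interest is

$$\mathcal N_\epsilon=\text{the number of Hessian-vector products in iterations }k<k_\epsilon.$$

Throughout, $\epsilon$ is sufficiently small. Hidden constants may depend on the parameters of the algorithm, including $\sigma_{\inf}$, and on the constants in the two assumptions. They never depend on $\epsilon$, $n$ or $d$. In the lower bounds, the constants of Assumption 1 depend only on the parameters of the algorithm.

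### 4.2 Preliminary results

The first lemma collects standard facts about the outer iteration.

**Lemma 3 (Outer iterations).** Under Assumptions 1 and 2, $\sigma_k$ is bounded by a constant $\sigma_{\sup}$, runs of rejected iterations have bounded length, and $\sum_{k\text{ accepted}}D_k\le\Delta/\eta_1$. With either test, $k_\epsilon=O(\epsilon^{-3/2})$.

Next, any Lanczos iterate has a good approximation in a smaller Krylov space.

**Lemma 4 (Damped iterate).** For $1\le l\le j$ there is $\tilde y\in\mathcal K_l$, computable without further products, with
$$\|\tilde y\|\le\|y_j\|,\qquad\|g+(B+\lambda_jI)\tilde y\|\le2\Lambda\|y_j\|/l^2.$$
Furthermore, $D(y_j)-D(y_l)\le\Lambda\|y_j\|^2/l^2+\sigma\|y_j\|^3/6$.

A large residual forces the next Lanczos step to decrease the model. Lemma 4 limits how often this can happen.

**Lemma 5 (Number of large residuals).** For $R,\omega>0$, the number of indices $j$ with $R/2<\|y_j\|\le R$ and $\|r_j\|>\omega\|y_j\|$ is at most
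$$1+25(\Lambda/\omega)^{2/3}+4\Lambda\sigma R/\omega^2.$$

### 4.3 Upper bounds

> **Theorem 6 (Total number of products).** Let Assumptions 1 and 2 hold.
>
> (a) With TC, $\mathcal N_\epsilon=O(\epsilon^{-3/2}\min\{d,\epsilon^{-2}\})$.
>
> (b) With TC, the accepted iterations use $O(\epsilon^{-3/2}\min\{d,\epsilon^{-3/2}\})$ products. For the retaining variant, this bounds all of $\mathcal N_\epsilon$.
>
> (c) With TQ, $\mathcal N_\epsilon=O(\epsilon^{-3/2}\min\{d,\epsilon^{-1}\})$.

These bounds come from the last term of Lemma 5. That term has the $\omega^{-2}$ rate of unaccelerated gradient descent, so one might expect Lanczos to improve on it. We now show that it is attained.

### 4.4 A subproblem on which Lanczos stalls

Let $J(\alpha,\mu)$ be the symmetric tridiagonal $N\times N$ matrix with diagonal entries $\alpha$ and off-diagonal entries
$$-b_i,\qquad b_i=\sqrt{1+\mu i},\qquad i=1,\dots,N-1.$$
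Thus $J=\alpha I-W-W^\top$, where $We_i=b_ie_{i+1}$ for $i<N$ and $We_N=0$.

As the off-diagonal entries grow, each Lanczos step uncovers slightly lower curvature, so the iterate keeps moving. The following identity measures the effect exactly.

**Lemma 7 (Residual identity).** Let $z\in\mathbb R^N$ with $z_N=0$, let $\lambda,\phi\in\mathbb R$, and put $q=(J+\lambda I)z-\phi e_1$. Then
$$-q^\top\big((W-W^\top)z+\phi e_1\big)=Q+\mu\|z\|^2,\qquad Q:=\phi^2-(\alpha+\lambda)\phi z_1+z_1^2. \tag{7}$$
If $z$ is supported on $\{1,\dots,p\}$ with $0\le p<N$, and $q$ is a multiple of $e_{p+1}$, then the left side equals $\|q\|^2$.

To control the boundary term $Q$, we add a leading coordinate $e_0$. Given $\sigma,G,R,\mu>0$ and $N\ge1$, put $v=\sigma R$, $a=8G/R$, $\zeta=\sqrt{\mu/v}$ and

$$g=-Ge_0,\qquad B=\begin{pmatrix}a&-\zeta e_1^\top\\-\zeta e_1&J(2-v,\mu)\end{pmatrix}. \tag{8}$$

We require

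$$G\le R,\qquad v\le\tfrac13,\qquad N\mu\le v,\qquad\mu\le2\sigma G. \tag{9}$$

**Lemma 8 (Stalling).** Under (9), $\|B\|\le15$ and $B\succeq-2vI$. For every $j\le N$,
$$\|y_j\|\le2R\qquad\text{and}\qquad\|r_j\|>\tfrac12\sqrt\mu\,\|y_j\|.$$

The next lemma lets an objective present the same subproblem many times.

**Lemma 9 (Interpolation).** Let $c\ge1$, $\Delta>0$ and $0<h^3\le\min\{1,\Delta/4\}$. Let $V\subseteq\mathbb R^d$ be a subspace, and suppose that:

- $B$ is symmetric, $\|B\|\le c$, and $\|Bx\|\le ch\|x\|$ for $x\in V$;
- $X\subset V$ is a finite set that contains $0$ and whose points are at least $h/c$ apart;
- the vectors $w$ and $g^{(p)}$, $p\in X$, have norm at most $ch^2$, and $w^\top p\le\Delta/4$ for all $p\in X$.

Then there is a smooth $F\ge-\Delta$ with
$$F(p)=-w^\top p,\qquad\nabla F(p)=g^{(p)},\qquad\nabla^2F(p)=B\qquad(p\in X).$$
Its first three derivatives are bounded in terms of $c$ and $\Delta$ only.

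### 4.5 Worst-case complexity

> **Theorem 10 (Cost of accepted steps).** For every $d\ge2$ and each test, there is an objective with identical components, satisfying Assumptions 1 and 2, on which the accepted iterations use
> $$\Omega(\epsilon^{-3/2}\min\{d,\epsilon^{-3/2}\})\text{ products with TC},\qquad\Omega(\epsilon^{-3/2}\min\{d,\epsilon^{-1}\})\text{ products with TQ}.$$

In the iterations counted here, derivatives are exact, no step is rejected and $\sigma_k=\sigma_0$. The theorem therefore applies to the retaining variant as well, and it does not depend on the rule for decreasing $\sigma_k$. The example for TQ violates TC too, so stopping as soon as either test holds does not help.

SCR draws a new Hessian after a rejection, so it must discard its Krylov space. This costs a further factor $\epsilon^{-1/2}$.

> **Theorem 11 (Cost of resampling).** For every $d\ge4$ and every even $n$, there is a finite sum satisfying Assumption 1 on which Algorithm 1 with TC behaves as follows.
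>
> (a) With exact derivatives it uses two products per iteration, and $\mathcal N_\epsilon=O(\epsilon^{-3/2})$.
>
> (b) Suppose the samples are drawn uniformly with replacement, with arbitrary sizes chosen before each draw. Then Assumption 2 holds surely, and with probability at least $1-\exp(-\Omega(\epsilon^{-3/2}))$,
> $$\mathcal N_\epsilon=\Omega(\epsilon^{-3/2}\min\{d,\epsilon^{-2}\}).$$

A product with a sample of size $b$ costs $b$ component products. On this example in high dimension, sub-sampling therefore increases the Lanczos work unless $b/n=O(\epsilon^2)$.

The example is tuned so that the exact Hessian passes TC with equality at $\sigma_{\inf}$, which is why the sample size does not matter. It also needs $2\epsilon\le\sigma_{\inf}$. Theorems 10 and 12 need neither feature.

### 4.6 Other solvers

A *deterministic Hessian-free solver* is a deterministic procedure that receives only $g$, $\sigma$ and access to $u\mapsto Bu$. It may query arbitrary vectors and perform arbitrary computation.

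> **Theorem 12 (Cost of the termination criterion).** Replace Lanczos in Algorithm 1 by any deterministic Hessian-free solver whose output always satisfies (4) and TC. Then there is an objective with identical components in dimension $O(\epsilon^{-3/4})$, satisfying Assumptions 1 and 2, on which $\mathcal N_\epsilon=\Omega(\epsilon^{-9/4})$.

Dropping the test removes the loss. The exponent in the next statement is known from Carmon & Duchi (2020). We include it because it follows from Lemma 4 and keeps the acceptance and update rules of SCR.

**Proposition 13 (Fixed Krylov dimension).** Let $l=\lceil\epsilon^{-1/4}\rceil$. In Algorithm 1 take $s_k=y_l$, and let $\tilde s_k$ be given by Lemma 4 with $j=l$. If $r_j=0$ for some $j<l$, take $s_k=\tilde s_k=y_j$ instead. Suppose that Assumptions 1 and 2 hold and that $\|B_k-\nabla^2f(x_k)\|\le C\|s_k\|$. Then $\|\nabla f(x_k+\tilde s_k)\|\le\epsilon$ for some $k=O(\epsilon^{-3/2})$, after $O(\epsilon^{-7/4})$ products.

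The operator-norm condition is the one that the sampling analysis of Kohler and Lucchi establishes.

## 5 Conclusion

The iteration bound of SCR does not extend to a competitive bound on Hessian-vector products. With either standard stopping test, the worst-case cost exceeds that of gradient descent, and we have determined it up to constants. Sub-sampling makes each product cheaper but can greatly increase their number. Fixing the Krylov dimension avoids both effects.

These are worst-case statements in exact arithmetic, and they do not describe typical instances. We do not know whether the exponent $9/4$ in Theorem 12 is attained. That theorem also does not cover randomized solvers, or solvers that carry information between iterations.

## A Appendix

### A.1 Upper bounds

**Proof of Lemma 3.** Taylor's theorem and Assumption 2 give
$$f(x_k+s_k)-m_k(s_k)\le(M+C/2+\kappa_H/6-\sigma_k/3)\|s_k\|^3.$$
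So $\rho_k\ge1$ once $\sigma_k\ge\bar\sigma:=3M+3C/2+\kappa_H/2$. Hence $\sigma_k\le\sigma_{\sup}:=\max\{\sigma_0,\gamma\bar\sigma\}$, and a run of rejections has length at most $\log_\gamma(\sigma_{\sup}/\sigma_{\inf})$. An accepted step lowers $f$ by at least $\eta_1D_k$, which bounds the sum.

We can now use $\Lambda=\kappa_g+\sqrt{\sigma_{\sup}\kappa_f}$ in every iteration. By (6), TC implies $\|\nabla m_k(s_k)\|\le2\Lambda\|s_k\|^2$. With either test, therefore,
$$\|\nabla f(x_k+s_k)\|\le\|\nabla m_k(s_k)\|+(M+C+\kappa_H/2+\sigma_k)\|s_k\|^2=O(\|s_k\|^2).$$
Every accepted step with $k+1<k_\epsilon$ thus has length $\Omega(\sqrt\epsilon)$. By (5) there are $O(\epsilon^{-3/2})$ such steps, and the bound on $k_\epsilon$ follows. $\square$

**Proof of Lemma 4.** Write $y=y_j$, $\lambda=\lambda_j$ and $A=T_j+\lambda I$. Then $Ay=-g$ and $0\preceq A\preceq2\Lambda I$. Define the Fejér polynomial $p$, of degree $l-1$, by
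$$p(2\Lambda\sin^2\vartheta)=\Big(\frac{\sin l\vartheta}{l\sin\vartheta}\Big)^2.$$
It satisfies $p(0)=1$. On $[0,2\Lambda]$ it satisfies $0\le p(x)\le1$ and $xp(x)\le2\Lambda/l^2$.

Put $\tilde y=y-p(A)y$, so that $\|\tilde y\|\le\|y\|$. Since $1-p(x)$ is divisible by $x$, we have $\tilde y\in\mathcal K_{l-1}$, where $\mathcal K_0=\{0\}$. Thus $B\tilde y\in\mathcal K_j$ and
$$g+(B+\lambda I)\tilde y=g+A\tilde y=-Ap(A)y.$$
This gives the residual bound.

For $s\in\mathcal K_j$,
$$m(s)-m(0)=\big(g^\top s+\tfrac12s^\top As\big)+\big(\tfrac\sigma3\|s\|^3-\tfrac\lambda2\|s\|^2\big).$$
Passing from $y$ to $\tilde y$ raises the first bracket by $\frac12y^\top p(A)Ap(A)y\le\Lambda\|y\|^2/l^2$. The second bracket equals $-\sigma\|y\|^3/6$ at $y$ and is non-positive at $\tilde y$. Since $m(y_l)\le m(\tilde y)$, the last claim follows. $\square$

**Proof of Lemma 5.** Let $y=y_j$ and $r=r_j\ne0$. The vector $r$ is the component of $By$ orthogonal to $\mathcal K_j$. So $r\perp y$ and $\|r\|\le\Lambda\|y\|$. For $\beta=1/(3\Lambda)$,
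$$\begin{aligned}m(y-\beta r)-m(y)&=-\beta\|r\|^2+\tfrac{\beta^2}2r^\top Br+\tfrac\sigma3\big[(\|y\|^2+\beta^2\|r\|^2)^{3/2}-\|y\|^3\big]\\&\le-\beta\|r\|^2+\tfrac12\Lambda\beta^2\|r\|^2+\lambda_j\beta^2\|r\|^2.\end{aligned}$$
Since $y-\beta r\in\mathcal K_{j+1}$ and $\lambda_j\le\Lambda$,
$$D(y_{j+1})\ge D(y_j)+\|r_j\|^2/(6\Lambda). \tag{10}$$

Let $j^*$ be the largest counted index and $l=\lceil(\Lambda/\omega)^{2/3}\rceil$. If $j^*\le l$, we are done. Otherwise, by (10), each counted index in $[l,j^*)$ raises $D$ by at least $\omega^2R^2/(24\Lambda)$. By Lemma 4, the total rise is at most $\Lambda R^2/l^2+\sigma R^3/6$. So there are at most $24(\Lambda/\omega)^{2/3}+4\Lambda\sigma R/\omega^2$ such indices. Adding $j^*$ and the $l-1$ indices below $l$ gives the claim. $\square$

**Proof of Theorem 6.** Each iteration uses at most $d$ products. By Lemma 3, it remains to prove the dimension-free bounds.

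Fix $k<k_\epsilon$ and let $R_k=(6D_k/\sigma_{\inf})^{1/3}$. By (5) and (6), $R_k=O(1)$. Since $D(y_j)$ increases with $j$, the same two relations show that every Lanczos iterate examined in iteration $k$ has norm in $[\epsilon/(2\Lambda),R_k]$. Cover this interval by the $O(\log(1/\epsilon))$ ranges $(R/2,R]$ with $R=2^{-i}R_k\ge\epsilon/(2\Lambda)$. Every product except possibly the first follows a failed test.

(a) A failure of TC implies $\|r_j\|>\omega\|y_j\|$ with $\omega=\kappa_\theta\epsilon\min\{1,\sigma_{\inf}/\Lambda\}$. Summing Lemma 5 over the ranges, iteration $k$ uses
$$O\big(\epsilon^{-2/3}\log(1/\epsilon)+R_k\epsilon^{-2}\big) \tag{11}$$
products. This is $O(\epsilon^{-2})$.

(b) Over accepted iterations, $\sum R_k^3=O(1)$ by Lemma 3. Hölder's inequality gives $\sum R_k=O(k_\epsilon^{2/3})=O(\epsilon^{-1})$. Summing (11) yields $O(\epsilon^{-3})$.

In the retaining variant, let $k'$ be a rejected iteration and $k$ the next accepted one. The two share $g$ and $B$, and $s_{k'}$ lies in the Krylov space used in iteration $k$. Put $\beta=\sigma_{k'}/\sigma_k\in[\sigma_{\inf}/\sigma_{\sup},1]$. Since $g^\top s_{k'}\le0$,
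$$D_k\ge m_k(0)-m_k(\beta s_{k'})\ge\beta^2D_{k'}.$$
Hence $R_{k'}=O(R_k)$. Runs of rejections have bounded length, so the sum of (11) over all iterations is again $O(\epsilon^{-3})$.

(c) In the range $(R/2,R]$, a failure of TQ gives $\omega=\theta R/2$. Lemma 5 allows $O(1/R)$ such failures. The sum over the ranges is $O(1/\epsilon)$ per iteration. $\square$

### A.2 The stalling subproblem

**Proof of Lemma 7.** Let $u=Wz+\phi e_1$ and $u'=W^\top z$. Then $q=(\alpha+\lambda)z-u-u'$ and $z^\top(u-u')=\phi z_1$. Therefore
$$-q^\top(u-u')=\|u\|^2-\|u'\|^2-(\alpha+\lambda)\phi z_1.$$
Using $z_N=0$,
$$\|u\|^2-\|u'\|^2=\phi^2+b_1^2z_1^2+\sum_{1<i<N}(b_i^2-b_{i-1}^2)z_i^2=\phi^2+z_1^2+\mu\|z\|^2.$$
This proves (7). In the special case, $z_{p+1}=u'_{p+1}=0$. So $q_{p+1}=-u_{p+1}$, and the left side is $q_{p+1}^2$. $\square$

**Proof of Lemma 8.** Write vectors as $s=(t,z)$, where $t$ is the coordinate along $e_0$. By (9),
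$$a\le8,\qquad\zeta^2\le a/4,\qquad1\le b_i\le1+v/2.$$
These bounds give $\|B\|\le15$. Let
$$E(z)=z_1^2+\sum_{i<N}(z_{i+1}-z_i)^2+z_N^2.$$
Then $z^\top Jz\ge E(z)-2v\|z\|^2$ and $2\zeta tz_1\le\frac a2t^2+\frac12E(z)$. Hence
$$s^\top Bs\ge\tfrac a2t^2+\tfrac12E(z)-2v\|s\|^2, \tag{12}$$
and in particular $B\succeq-2vI$.

Since $B$ is tridiagonal with non-zero off-diagonal entries, $\mathcal K_j=\operatorname{span}\{e_0,\dots,e_{j-1}\}$. Fix $j\le N$ and write $y_j=(t,z)$, $\lambda=\lambda_j$ and $\phi=\zeta t$. The first row of (3) reads $(a+\lambda)t-\zeta z_1=G$. Consequently,
$$|z_1|\le2|\phi|\quad\Longrightarrow\quad|t|\le\frac G{a-2\zeta^2}\le\frac R4. \tag{13}$$

*The norm.* Suppose $\|y_j\|>2R$, that is, $\lambda>2v$. For this paragraph set $z_0=\phi$ and $b_0=1$. The remaining rows of (3) read
$$(2-v+\lambda)z_i=b_{i-1}z_{i-1}+b_iz_{i+1}\quad(1\le i<j),\qquad z_j=0.$$
Since $b_{i-1}+b_i\le2+v<2-v+\lambda$, the maximum of $|z_i|$ is attained at $i=0$. So $|z_i|\le|\phi|$ for all $i$, and $\|z\|^2\le N\zeta^2t^2\le t^2$. By (13), $\|y_j\|<R$, a contradiction. Thus $\lambda\le2v$.

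*The residual.* Lemma 7 gives $\|r_j\|^2=Q+\mu\|z\|^2$. Minimizing $Q$ over $z_1$ yields
$$Q\ge\Big((v-\lambda)-\tfrac14(v-\lambda)^2\Big)\phi^2,\qquad\text{where }v\phi^2=\mu t^2. \tag{14}$$
There are three cases.

1. If $\lambda\le v/2$, then (14) gives $Q\ge\frac38\mu t^2$.
2. If $|z_1|>2|\phi|$, then $Q\ge\phi^2-(2+v)|\phi||z_1|+z_1^2\ge(1-2v)\phi^2\ge\mu t^2$.
3. Otherwise $\|y_j\|>R/2$, and (13) gives $t^2\le\|y_j\|^2/4$. By (14), $Q\ge-\frac54\mu t^2$. Hence $\|r_j\|^2\ge\mu(\|y_j\|^2-\frac94t^2)\ge\frac7{16}\mu\|y_j\|^2$.

In every case $\|r_j\|^2\ge\frac38\mu\|y_j\|^2$. $\square$

### A.3 From a subproblem to an objective

**Proof of Lemma 9.** Let $\Pi$ be the orthogonal projector onto $V^\perp$. Let $\psi(u)\in[0,1]$ be a fixed smooth function of $\|u\|^2$ that equals $1$ near the origin and vanishes for $\|u\|\ge1$. Its derivative bounds do not depend on $d$. Let $\chi\le\Delta/2$ be a smooth function on $\mathbb R$ that is the identity on $(-\infty,\Delta/3]$ and is eventually constant. Define
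$$F(x)=-\chi(w^\top x)+\tfrac12\psi\big(\sqrt{2c/\Delta}\;\Pi x\big)\,x^\top\Pi B\Pi x+\sum_{p\in X}\psi\Big(\frac{3c(x-p)}h\Big)P_p(x-p),$$
where
$$P_p(u)=(g^{(p)}+w)^\top u+\tfrac12u^\top(B-\Pi B\Pi)u.$$

The summands in the last term have disjoint supports, and $\Pi p=0$ for $p\in X$. The prescribed values and derivatives follow by direct evaluation.

The first two terms have bounded derivatives of orders one to three. They are at least $-\Delta/2$ and $-\Delta/4$, respectively.

For the last term, $B-\Pi B\Pi=B(I-\Pi)+(I-\Pi)B\Pi$ has norm at most $2ch$. On $\|u\|\le h/(3c)$ we therefore have $|P_p|\le h^3\le\Delta/4$, so $F\ge-\Delta$. On the same ball, the $i$-th derivative of $P_p$ is $O(h^{3-i})$ and that of its cutoff is $O(h^{-i})$. Leibniz's rule bounds the first three derivatives of their product. $\square$

**Lemma 14 (Repeating a subproblem).** Let $\|g\|=h^2=2\epsilon$ and $\|B\|=O(1)$. Suppose that a deterministic solver, on input $(g,B,\sigma_0)$, returns a step $s$ satisfying (4), with $\|s\|=\Theta(h)$ and $\|\nabla m(s)\|=O(h^2)$. Then there is an objective with identical components, satisfying Assumptions 1 and 2, on which the first $\Omega(\epsilon^{-3/2})$ iterations all have this subproblem and are accepted.

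*Proof.* Take $V=\operatorname{span}\{s\}$. Then
$$\|Bs\|\le\|\nabla m(s)\|+\|g\|+\sigma_0\|s\|^2=O(h)\|s\|.$$
By (5), $D(s)=\Theta(h^3)$. Put
$$\eta=\frac{\eta_1+\eta_2}2,\qquad w=\frac{\eta D(s)}{\|s\|^2}\,s,\qquad K=\Big\lfloor\frac1{4\eta D(s)}\Big\rfloor.$$
Apply Lemma 9 with $\Delta=1$, $X=\{0,s,\dots,Ks\}$ and $g^{(p)}=g$. Let every $f_i$ equal $F$, so that all samples are exact. By induction, for $k<K$ we have $x_k=ks$, $\sigma_k=\sigma_0$, $s_k=s$ and $\rho_k=\eta$. $\square$

**Proof of Theorem 10.** Let $\sigma=\sigma_0$ and $G=h^2=2\epsilon$. Use (8) with $N=\min\{d-1,\lfloor v/\mu\rfloor\}$ and the following parameters. Both choices satisfy (9) for small $\epsilon$.

- For TC, take $R=h$ and $\mu=4G^2$, so that $v/\mu=\Theta(\epsilon^{-3/2})$. By Lemma 8, $\|r_j\|>G\|y_j\|$ for all $j\le N$. So TC fails at all these steps.
- For TQ, take $R=G$ and $\mu=16\max\{1,\theta\}^2G^2$, so that $v/\mu=\Theta(\epsilon^{-1})$. By Lemma 8, $\|y_j\|\le2G$ and $\|r_j\|>2\max\{1,\theta\}G\|y_j\|$ for all $j\le N$. So both tests fail at all these steps.

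It remains to make the final step have length $\Theta(h)$. In both cases $B\succeq-2\sigma hI$. Lower the last diagonal entry of $B$ until the smallest eigenvalue equals $-2\sigma h$. A change of at most $2+2\sigma h$ suffices. This affects neither $y_j$ nor $r_j$ for $j\le N$, because vectors in $\mathcal K_N$ have last coordinate zero.

Lanczos now stops at step $N+1$ with the exact minimizer $s$. By (3), $\|s\|\ge2h$. By (4), $\sigma\|s\|^2\le h^2+2\sigma h\|s\|$, so $\|s\|=O(h)$. Pad $g$ and $B$ with zeros to dimension $d$ and apply Lemma 14. $\square$

### A.4 Resampling

**Proof of Theorem 11.** Put $\sigma=\sigma_{\inf}$, $G=h^2=2\epsilon\le\sigma$, $\mu=4G^2$ and $N=\min\{d-2,\lfloor1/\mu\rfloor\}\ge2$. We use coordinates $(t',t,z)\in\mathbb R\times\mathbb R\times\mathbb R^N$, padded with zeros to dimension $d$. For $\tau=\Theta(G)$, let
$$g=(-G,0,0),\qquad B(\tau)=\begin{pmatrix}0&-h&0\\-h&0&-\tau e_1^\top\\0&-\tau e_1&J(0,\mu)\end{pmatrix}.$$
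For small $\epsilon$ we have $\|B(\tau)\|\le3$.

*Short runs.* Consider a regularization parameter $\sigma'\in\{\sigma,\gamma\sigma,\sigma_0\}$. At $j=1$ we have $\|r_1\|=h\|y_1\|$, so TC fails. At $j=2$, solving (3) gives
$$y_2=s(\sigma'):=\frac h{\ell^2-1}(\ell,1,0),\qquad\lambda_2=h\ell,\qquad\frac{\|r_2\|}{\|y_2\|}=\frac\tau{\sqrt{1+\ell^2}}.$$
Here $\ell=\ell(\sigma')>1$ solves $\ell(\ell^2-1)/\sqrt{1+\ell^2}=\sigma'$. It is strictly increasing in $\sigma'$ and independent of $h$ and $\tau$. Since $\|y_2\|\le1$ for small $\epsilon$, TC holds at $j=2$ exactly when
$$\tau\le\tau^*(\sigma'):=\kappa_\theta G\sqrt{1+\ell(\sigma')^2}. \tag{15}$$

*Long runs.* Let $\sigma'=\sigma$. We claim that TC fails for $3\le j\le N+1$. Write $y_j=(t',t,z)$ and $\lambda=\lambda_j$. The first two rows of (3) are
$$\lambda t'-ht=G,\qquad\lambda t-ht'=\tau z_1. \tag{16}$$

For $j=3$ we have $h\le\lambda\le\|T_3\|+\sqrt{\sigma G}=O(h)$. The third row reads $\lambda z_1=\tau t$, so $|z_1|=\Theta(h)|t|$. By (16), $|t'|=O(|t|)$. Therefore $\|r_3\|=b_1|z_1|=\Omega(h)\|y_3\|>G\|y_3\|$.

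For $j\ge4$, the matrix $T_j$ has a $2\times2$ principal submatrix with eigenvalue $-b_1$. Together with (3) and (6), this gives $1\le\lambda\le4$, so $\|y_j\|=\Theta(1)$. By (16), $|t|+|t'|=O(G)$, and hence $\phi:=\tau t=O(G^2)$. In Lemma 7 we have $Q\ge(1-\lambda^2/4)\phi^2\ge-3\phi^2$. For $4\le j\le N+1$ it follows that
$$\|r_j\|^2\ge\mu\|z\|^2-3\phi^2=4G^2\|y_j\|^2-O(G^4)>G^2\|y_j\|^2.$$

This proves the claim. So if (15) fails at $\sigma'=\sigma$, Lanczos uses $N+2$ products. The resulting step has $\lambda\ge1$, and by (5) its model decrease is at least $1/(6\sigma^2)$.

*The objective.* Let
$$\tau_0=\tau^*(\sigma),\qquad\delta=\min\{\tau_0/2,\ \tau^*(\gamma\sigma)-\tau_0\}=\Theta(G),\qquad\Delta=\eta_1/(12\sigma^2).$$
Each of the three short steps $s(\sigma')$ has model decrease $\Theta(h^3)$ and a positive first coordinate of order $h$. Choose $w=(c_0h^2,0,0)$, with a constant $c_0$ so large that $w^\top s(\sigma')$ is at least the model decrease in all three cases. Let
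$$X=\{0\}\cup\{s(\sigma_0)+i\,s(\sigma)+i'\,s(\gamma\sigma):\ i,i'\in\mathbb N_0,\ i+i'\le K\},$$
where $K=\Theta(h^{-3})$ is small enough that $w^\top p\le\Delta/4$ on $X$.

The vectors $s(\sigma)/h$ and $s(\gamma\sigma)/h$ are fixed and linearly independent. Every non-zero point of $X$ has first coordinate $\Omega(h)$. So the points of $X$ are $\Omega(h)$ apart.

Set $g^{(p)}=0$ at the points with $i+i'=K$, and $g^{(p)}=g$ elsewhere. Let $V$ be the plane of the first two coordinates. Lemma 9, applied to $B(\tau_0\pm\delta)$, gives two functions $F^\pm$. Let half of the $f_i$ equal $F^+$ and half equal $F^-$.

*The iterations.* On $X$, sampled gradients are exact. The sampled Hessian is $B(\tau_0+\xi\delta)$, where $\xi\in[-1,1]$ is the mean of the sampled signs. By (15), there are two possibilities.

- If $\sigma_k\in\{\sigma_0,\gamma\sigma\}$, or if $\xi\le0$, the step is $s(\sigma_k)$. It leads to a point of $X$ and has $\rho_k\ge1$. So it is accepted and $\sigma_{k+1}=\sigma$.
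- If $\sigma_k=\sigma$ and $\xi>0$, the run is long. The actual decrease is at most $\Delta$, so $\rho_k\le\eta_1/2$. The step is rejected and $\sigma_{k+1}=\gamma\sigma$.

The algorithm therefore stays in $X$ and reaches a critical point after exactly $K+1$ accepted steps. Exact Hessians correspond to $\xi=0$, which proves (a).

For (b), the Hessian error is at most $\delta=O(h^2)$, while every step has length $\Omega(h)$. So Assumption 2 holds for small $\epsilon$.

At each of the $K$ intermediate points, the first iteration has $\sigma_k=\sigma$. Conditionally on the past, $\xi$ is then a mean of independent uniform signs. It is symmetric and vanishes with probability at most $1/2$, so it is positive with probability at least $1/4$. By the Azuma–Hoeffding inequality, at least $K/8$ runs are long with probability at least $1-e^{-K/32}$. Each of them uses $N+2$ products. $\square$

### A.5 Other solvers

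**Proof of Theorem 12.** Use (8) with
$$\sigma=\sigma_0,\qquad G=2\epsilon,\qquad R=\sqrt{G/\sigma},\qquad\mu=500\,G\sqrt v,\qquad N=\lfloor v/\mu\rfloor.$$
Then $G=vR$, $a=8v$, $\mu=\Theta(G^{5/4})$ and $N=\Theta(\epsilon^{-3/4})$. Conditions (9) hold for small $\epsilon$.

Let $s=(t,z)$ be any vector satisfying (4) and TC. Put $\lambda=\sigma\|s\|$, $\phi=\zeta t$ and $r=\nabla m(s)$, so that $\|r\|\le G\|s\|$.

*The step has length $\Theta(R)$.* By (4) and (12),
$$\tfrac12E(z)+(\lambda-2v)\|s\|^2\le Gt-4vt^2\le vR^2/16.$$
Hence $\|s\|\le3R$, $\lambda\le3v$ and $E(z)\le37vR^2$. The first coordinate of $r$ gives
$$|(8v+\lambda)t-G|\le\zeta|z_1|+\|r\|\le\sqrt{37\mu}\,R+3GR=o(G).$$
For small $\epsilon$ it follows that $R/12\le t\le R/7$. In particular, $R/12\le\|s\|\le3R$.

*The last coordinate is non-zero.* Suppose $z_N=0$. If $\lambda\le v/2$, then (14) gives $Q\ge\frac38\mu t^2$. Otherwise $t\le\frac27\|s\|$, and (14) gives $Q\ge-3\mu t^2$. In both cases
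$$Q+\mu\|z\|^2\ge\tfrac13\mu\|s\|^2.$$
On the other hand, $W$ differs from the unweighted shift by at most $v/2$ in norm, and $|\phi|=o(\sqrt v\,R)$. So for small $\epsilon$,
$$\|(W-W^\top)z+\phi e_1\|\le2\sqrt{E(z)}+v\|z\|+|\phi|\le13\sqrt v\,R\le156\sqrt v\,\|s\|.$$
The vector $q$ of Lemma 7 consists of the last $N$ coordinates of $r$. Thus (7) gives $\mu/3\le156\,G\sqrt v$, which contradicts the choice of $\mu$.

*Rotation.* We run the solver on $(g,UBU^\top,\sigma)$ and choose the orthonormal columns $u_0,\dots,u_N$ of $U$ as the run proceeds. Start with $u_0=e_0$. Suppose that $i$ queries have been answered, that $u_0,\dots,u_{2i}$ are fixed, and that $2i+2\le N$. The solver now produces a vector, which is either a query or its output. Choose $u_{2i+1}$ so that this vector lies in $\operatorname{span}\{u_0,\dots,u_{2i+1}\}$, and choose any admissible $u_{2i+2}$.

If the vector is a query, the answer depends only on the columns fixed so far, because $B$ is tridiagonal. The vector cannot be the output. If it were, then for any completion of $U$, its image under $U^\top$ would satisfy (4) and TC for $(g,B,\sigma)$ and have last coordinate zero.

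Hence, for some $U$, the solver uses at least $(N-1)/2$ products. Its output has length $\Theta(\sqrt\epsilon)$ and residual at most $G$. Lemma 14 repeats this subproblem $\Omega(\epsilon^{-3/2})$ times. $\square$

**Proof of Proposition 13.** By Lemma 4, Taylor's theorem and the agreement conditions,
$$\|\nabla f(x_k+\tilde s_k)\|\le2\Lambda\sqrt\epsilon\,\|s_k\|+(\sigma_{\sup}+M+C+\kappa_H/2)\|s_k\|^2.$$
The same bound holds when $r_j=0$ for some $j<l$. The right side is at most $\epsilon$ once $\|s_k\|\le c_1\sqrt\epsilon$, for a suitable constant $c_1>0$.

The first three claims of Lemma 3 do not use a stopping test. Together with (5), they show that such a step occurs within $O(\epsilon^{-3/2})$ iterations. Each iteration uses at most $l$ products. $\square$
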